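# The Optimal Price of Anarchy of Local Games for Roman Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game-theoretic approach to Roman domination, each vertex of a network is a player with a local utility, and an equilibrium serves as the solution. We determine how good the worst equilibrium can be made on graphs with at most $n$ vertices, when utilities depend on $n$ and on $r$-hop neighborhoods but not on the names of the players. Strategy sets, local computation and local coalitions are unrestricted. The optimal price of anarchy is $\ln n-\Theta(r\ln\ln n)$ for $20\le r\le\ln n/\ln\ln n$, and $n^{\Theta(1/r)}$ from there up to $r=\sqrt n$. Both upper bounds are attained by noncooperative exact potential games that converge in polynomially many moves, although their utilities may be expensive to evaluate. If the strategies are the three Roman labels and every optimal solution must be an equilibrium, the optimal value is $n^{\Theta(1/r)}$ throughout $42\le r\le\sqrt n$. Finally, we give a two-hop game with $O(\log n)$ strategies and price of anarchy at most $1+\ln n$, and a four-hop game with three strategies and price of anarchy $O(\log^2 n)$.

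## I. Introduction

A Roman dominating function (RDF) places zero, one or two units on each vertex of a graph, so that every empty vertex has a neighbor with two units [2]. In a sensor network, such a neighbor can send help and still keep a backup. The minimum Roman domination problem asks for an RDF with the fewest units.

Game theory offers a way to solve such problems without a controller: the designer chooses local utilities, and the players improve them until an equilibrium is reached [3]. Chen, Tang, Zhang and Chen [1] constructed such a game for Roman domination. It is an exact potential game, every Nash equilibrium (NE) is a minimal RDF, and every minimum RDF is an NE. However, an NE can be $(n-1)/2$ times heavier than the optimum. They suggested two causes, the short range of the players' information and their selfishness, and they added private contracts among nearby players to remove some bad equilibria. This leaves the design problem open. What can be guaranteed for *every* equilibrium with $r$-hop information, and how much of it requires cooperation?

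Optimal utilities are known for covering and resource allocation games when the utilities come from a distribution rule [4], [5], including under information constraints [6]. In that setting the qualities of the best and the worst equilibrium are in conflict [7]. Covering games with a low price of anarchy are constructed from linear programs in [8]. Closest to our upper bounds is the work of Gupta, Lee and Li [9]. They obtain a logarithmic guarantee for set cover by local search on Rosenthal's potential, and they prove lower bounds for potentials that depend on the sizes of the chosen sets. These results do not bound all utilities of a given range.

Another related subject is the round complexity of distributed approximation. A polylogarithmic approximation of minimum dominating set needs $\Omega(\sqrt{\log n/\log\log n})$ rounds [10], and a $(1+\varepsilon)$-approximation needs $\Omega(\log n/\varepsilon)$ rounds [11]. Fleming, Hopkins and Yoshida [12] prove round lower bounds for the ratio $(1-\varepsilon)\ln\Delta$, where $\Delta$ is the maximum degree. A round lower bound does not by itself restrict equilibria, because information can cross the whole network before play stops.

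The main contributions of this paper are as follows. They concern utilities that do not depend on the players' names.

- We determine the optimal price of anarchy $P(n,r)$ of $r$-hop designs. Up to $r=\ln n/\ln\ln n$, each hop is worth only an additive $\Theta(\ln\ln n)$: for $r\ge20$ we have $P(n,r)=\ln n-\Theta(r\ln\ln n)$. From there up to $r=\sqrt n$, we have $P(n,r)=n^{\Theta(1/r)}$.
- We show that cooperation is not needed for these bounds. The lower bounds allow arbitrary local coalitions, while the upper bounds use unilateral moves in exact potential games, with unrestricted local computation.
- We show that the model of [1], with three strategies and every optimum an equilibrium, has optimal price of anarchy $n^{\Theta(1/r)}$ for $42\le r\le\sqrt n$. At constant range, no choice of utilities or contracts within that model avoids a polynomial loss.
- We give two explicit games of constant range that leave this model and achieve $1+\ln n$ and $O(\log^2n)$.

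Section II defines local designs. Section III proves the lower bounds. Section IV constructs the games and proves the main result, Theorem 6. Section V concludes the paper.

## II. Modelling Local Roman Domination Games

### A. Preliminaries

Graphs are finite and simple, and $n\ge3$ is a known upper bound on the number of vertices. Write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $N_r[X]$ for the set of vertices within distance $r$ of $X$. For a function $f$ on the vertices, let $f(X)=\sum_{v\in X}f(v)$. The vertex cover number of $G$ is $\tau(G)$.

**Definition 1 (RDF).** A function $f:V\to\{0,1,2\}$ is an RDF of $G=(V,E)$ if every vertex of value $0$ has a neighbor of value $2$. Its weight is $f(V)$, and $\gamma_R(G)$ is the least weight of an RDF.

As in [1], vertices of value $0,1,2$ are called *white*, *gray* and *black*. A vertex $v$ is *free* if $N[v]$ contains no black vertex.

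A *move* is a change of one player's strategy. Each of our games is specified by a function $\Psi$ that is a sum of local terms. The utility of a player is minus the sum of the terms close enough to be affected by its moves. This is an exact potential game with potential $-\Psi$, and its NEs are the profiles at which no move lowers $\Psi$. An *improvement path* is a sequence of moves, each of which lowers $\Psi$.

### B. Local Designs

A strategy of a player consists of a symbol for its vertex and a symbol for its end of each incident edge. The set of symbols is arbitrary, so a player may keep any amount of memory and may point to neighbors. The *$r$-view* of $v$ in a profile is the subgraph induced by $N_r[v]$, rooted at $v$, with its symbols, up to isomorphism.

**Definition 2 (Design).** An *$(n,r)$-design*, where $r\ge1$, consists of a set of symbols, a set of $r$-views called *stable*, and a map from $r$-views to outputs in $\{0,1,2\}$. An *equilibrium* is a profile in which all views are stable. On every graph with at most $n$ vertices, an equilibrium must exist and every equilibrium must output an RDF.

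A game has *$r$-hop utilities* if each player's utility is a function of its $r$-view. Whether a player has a profitable move is then determined by that view, so Definition 2 covers the NEs of such games. It also covers coalitions inside balls of radius $\rho$, with or without side payments, at range $r+\rho$.

**Definition 3 (Price of anarchy).** The *price of anarchy* of an $(n,r)$-design is the largest ratio $f(V)/\gamma_R(G)$, over graphs $G$ with at most $n$ vertices and outputs $f$ of equilibria on $G$. Its minimum over all $(n,r)$-designs is $P(n,r)$.

**Definition 4 (Optimum-preserving design).** A design is *optimum-preserving* if the strategies are $0,1,2$, each player outputs its strategy, and every minimum RDF is an equilibrium. The least price of anarchy of such an $(n,r)$-design is $P_{\rm opt}(n,r)$.

Clearly $P\le P_{\rm opt}$, and both are nonincreasing in $r$. The NEs of [1] form an optimum-preserving design with $r=2$. Its enhanced NEs, which also resist private contracts, form one with $r=3$.

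Names may be used to schedule moves, as in [1], but they do not enter the utilities. Some such restriction is necessary. With names and unlimited memory, every player could store a map of its component, check it against its neighbors' maps, and output its part of a fixed optimum (cf. [13]).

## III. Theoretical Analysis

In this section, lower bounds are proved for arbitrary designs. No potential function or learning rule is assumed.

### A. Lifting an Equilibrium

We use covering graphs, following Angluin [14]. Give each edge $uv$ of $G$ a *shift* $a(u,v)=-a(v,u)\in\mathbb Z_q$. The lift $G^a$ has vertex set $V\times\mathbb Z_q$, and $(u,s)$ is adjacent to $(v,s+a(u,v))$ for every edge $uv$.

**Lemma 1.** *Suppose that $q|V|\le n$ and that the shifts sum to zero on every closed walk of length at most $2r+1$. Then $P(n,r)\ge q\gamma_R(G)/\gamma_R(G^a)$.*

*Proof.* A walk from $u$ lifts uniquely to a walk from $(u,s)$. Two walks of length at most $r$ with the same ends have the same total shift. Hence the projection maps $N_r[(u,s)]$ bijectively onto $N_r[u]$. An edge inside $N_r[u]$ closes a walk through $u$ of length at most $2r+1$, so it lifts to an edge between the corresponding vertices. The bijection is therefore an isomorphism of induced subgraphs.

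Take an equilibrium of any $(n,r)$-design on $G$, and copy its symbols to $G^a$. All views are preserved, so the copy is an equilibrium. Its output has weight at least $q\gamma_R(G)$. ∎

### B. Short Range

We combine the partition systems of Lund and Yannakakis [15] and Feige [16] with a system of tests that has no short cycles. Fix integers $t\ge3$ and $r\ge1$, and put
$$q=t^4,\qquad h=t(t-1),\qquad m=\lfloor e^tt^4\rfloor,\qquad N=t^{10r}.$$
A *test* $\eta$ is a sequence of $t$ pairs $(x_{\eta,p},a_{\eta,p})\in[N]\times\mathbb Z_q$, indexed by $p\in[t]$. It *refutes* a family of lists $L_x\subseteq\mathbb Z_q$, $x\in[N]$, if the $t$ sets $L_{x_{\eta,p}}+a_{\eta,p}$ are pairwise disjoint and have total size at most $h$. The *incidence multigraph* of a collection of tests joins $\eta$ to $x_{\eta,p}$ for each $p$.

**Lemma 2.** *The following objects exist.*

*(i) Maps $\pi_j:[m]\to[t]$, $j\in\mathbb Z_q$, such that for any set of at most $h$ pairs $(j,p)$ with distinct first coordinates, some $z\in[m]$ has $\pi_j(z)\ne p$ for all these pairs.*

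*(ii) A collection of at most $16tqN$ tests whose incidence multigraph has no cycle of length at most $2r$, such that every family with $\sum_x|L_x|\le(t-2)N$ is refuted by some test.*

The proof is given in the appendix.

**Theorem 1.** *If $t\ge3$ is an integer and $t+27r\ln t\le\ln n$, then $P(n,r)>t-2$.*

*Proof.* Build a graph $G$ from Lemma 2. It has a *post* $(x,i)$ for each $x\in[N]$ and $i\in\mathbb Z_q$, and the posts with the same $x$ form a clique. For each test $\eta$ and each $z\in[m]$, it has two nonadjacent twin *sites* of type $(\eta,z)$. For every $j\in\mathbb Z_q$, both twins are adjacent to the post
$$(x_{\eta,p},\ j-a_{\eta,p}),\qquad\text{where }p=\pi_j(z).\tag{1}$$
Such an edge has shift $a_{\eta,p}$ from the post to the site. Clique edges have shift $0$.

*Claim 1: $\gamma_R(G)>2(t-2)N$.*

Given an RDF $f$, let $S$ contain all black posts, together with one adjacent post for each twin pair that has no black neighbor. Each such pair has weight at least $2$, so $2|S|\le f(V)$. Every site has a neighbor in $S$.

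Suppose that $|S|\le(t-2)N$. Then some test $\eta$ refutes the lists $L_x=\{i:(x,i)\in S\}$. The pairs $(i+a_{\eta,p},p)$ with $i\in L_{x_{\eta,p}}$ number at most $h$ and have distinct first coordinates. Choose $z$ for these pairs by Lemma 2(i). By (1), the sites of type $(\eta,z)$ have no neighbor in $S$, a contradiction.

*Claim 2: $\gamma_R(G^a)\le2qN$.*

Make the $qN$ vertices $((x,i),i)$ black. Every lifted clique contains one of them. Consider a site of type $(\eta,z)$ with lift coordinate $j$. By (1), it is adjacent to $((x_{\eta,p},j-a_{\eta,p}),\,j-a_{\eta,p})$ for $p=\pi_j(z)$, and this vertex is black. The claim follows.

It remains to check the hypotheses of Lemma 1. After its clique edges are omitted, a closed walk of length at most $2r+1$ projects to a closed walk in the incidence graph. That graph is bipartite and has girth at least $2r+2$, so the edges used form a tree. Each of them is crossed equally often in both directions, and the total shift is zero. Finally,
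$$|V(G^a)|\le q(qN+32tqNm)\le33e^tt^{13}N\le e^tt^{27r}\le n.$$
Lemma 1 and the two claims give the theorem. ∎

### C. Long Range

For a graph $F$ without isolated vertices, obtain $T(F)$ by adding, for each edge, two new vertices adjacent to both of its ends.

**Lemma 3.** *Making a vertex cover of $F$ black and all other vertices white gives an RDF of $T(F)$. Moreover, $\gamma_R(T(F))=2\tau(F)$.*

*Proof.* The first statement is immediate. Given an RDF $f$, take the black vertices of $F$ and one end of each edge of $F$ that has no black end. The two new vertices of such an edge have total weight at least $2$. Hence this vertex cover has size at most half the weight of $f$. ∎

The next proof adapts the double cover and subdivision arguments used for round lower bounds; see [11] and its references.

**Theorem 2.** *There is $c>0$ such that $P(n,r)\ge1+c\min\{1,(\ln n)/r\}$ for all large $n$ and $1\le r\le\sqrt n$.*

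*Proof.* The construction of Erdős [17] gives constants $c_1,c_2>0$ with the following property. For every large $N$, some graph $H$ has at most $N$ vertices, none of them isolated, $M\le c_1N$ edges, girth at least $c_2\ln N$, and $\tau(H)\ge2N/3$.

Take $N=\lfloor n^{1/3}\rfloor$ and $k=\lceil r/(c_2\ln N)\rceil$. Replace each edge of $H$ by a path with $2k+1$ edges to obtain $F$. Its girth exceeds $2r+1$. Subdividing an edge twice raises the vertex cover number by one, so $\tau(F)\ge2N/3+kM$.

On $G=T(F)$, use shifts in $\mathbb Z_2$. Edges of $F$ have shift $1$, and the two edges at each new vertex have shifts $0$ and $1$. Contracting the edges of shift $0$ turns a closed walk of length at most $2r+1$ into a closed walk of $F$ shorter than the girth. That walk has even length, so the total shift is zero.

The lift is $T(F')$, where $F'$ is the bipartite double cover of $F$. It has $O(kN)\le n$ vertices, and $\tau(F')\le|V(F)|\le N+2kM$. Lemmas 1 and 3 give
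$$P(n,r)\ge\frac{4N/3+2kM}{N+2kM}\ge1+\frac1{3+6c_1k}.\qquad∎$$

### D. Optimum-Preserving Designs

**Theorem 3.** *If $d$ is an integer with $3\le d\le n^{1/(2r+6)}$, then $P_{\rm opt}(n,r)\ge d/2$.*

*Proof.* By Erdős and Sachs [18], there is a $d$-regular graph $H$ of girth at least $2r+4$ with $N\le d^{2r+4}$ vertices. Subdivide each edge once to obtain $F$. Then $G=T(F)$ has at most $3dN\le n$ vertices. Let $f$ be black on the $dN/2$ subdivision vertices and white elsewhere. Its weight is $dN$, whereas $\gamma_R(G)\le2N$ by Lemma 3.

We show that $f$ is an equilibrium of every optimum-preserving design. Any vertex $v$ of $G$ is within distance one of a vertex $u$ of $H$. The ball of radius $r+1$ around $u$ in $H$ induces a tree. Let $F_0$ be its subdivision. Then $T(F_0)$ is an induced subgraph of $G$ that contains $N_r[v]$.

The edges of a tree can be matched to distinct endpoints, so the subdivision vertices form a minimum vertex cover of $F_0$. By Lemma 3, the restriction of $f$ is a minimum RDF of $T(F_0)$, and hence an equilibrium there. The view of $v$ is the same in both graphs, so it is stable. ∎

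## IV. Game Design and Analysis

In this section, matching games are constructed. The first step is to make selfish players carry out local contracts.

### A. Contracts Without Cooperation

Consider finite strategy sets and an integer cost $\Phi=\sum_v\phi_v$ with $0\le\Phi\le Q$. In each profile, some players are *flagged*. Assume the following.

- The term $\phi_v$, and whether $v$ is flagged, are determined by the $3$-view of $v$.
- Each flagged player has a move that removes its flag and changes neither $\Phi$ nor any other flag.

Fix $R\ge1$. A *contract at $v$* starts from a profile without flags. First, a move of $v$ makes $v$ the only flagged player and leaves $\Phi$ unchanged. Then players in $N_R[v]$ make at most $2n$ moves, after each of which $v$ is still the only flagged player. These moves may raise $\Phi$ along the way.

**Lemma 4.** *There is an exact potential game with the same strategies and $(2R+12)$-hop utilities, whose improvement paths have length polynomial in $n$ and $Q$, such that:*

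*(i) an NE has no flags, and no move from it to a profile without flags lowers $\Phi$;*

*(ii) no contract starting at an NE ends with a smaller value of $\Phi$;*

*(iii) every global minimizer of $\Phi$ without flags is an NE.*

*Proof.* The idea is to credit a flagged player in advance with the gain of the best contract around it. Put $A=2n+2$. For a player $v$ flagged in a profile $C$, define
$$g_v(C)=\max\{A(\Phi(C)-\Phi(C_s))-s\}.$$
The maximum is over all sequences $C=C_0,\dots,C_s$, with $s\ge0$, of moves in $N_R[v]$ that leave the set of flagged players unchanged. Then $0\le g_v\le AQ$, and $g_v$ is determined by the $(R+6)$-view of $v$.

Let $Z(C)$ be the number of pairs of flagged players at distance at most $2R+6$. The game is given by
$$\Psi=A\Phi+\sum_{v\text{ flagged}}(1-g_v)+(nAQ+1)Z.$$
The terms that a player can affect are determined by its $(2R+12)$-view. Since $\Psi$ is an integer of polynomial magnitude, improvement paths have polynomial length.

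Suppose that $C$ has a flag. There are three cases.

*Case 1: $Z>0$.* Remove one flag from a close pair. The last term falls by at least $nAQ+1$, and the middle sum rises by at most $nAQ$.

*Case 2: $Z=0$, and $g_v>0$ for some flagged $v$.* Make the first move $C\to C_1$ of a maximizing sequence. The rest of the sequence shows that
$$g_v(C_1)\ge g_v(C)+A(\Phi(C_1)-\Phi(C))+1.$$
Every other flagged player is more than $R+6$ hops from the mover, so its term is unchanged. Hence $\Psi$ falls.

*Case 3: $Z=0$, and $g_v=0$ for every flagged $v$.* Removing a flag lowers $\Psi$ by $1$.

Thus an NE has no flags. Since $\Psi=A\Phi$ on profiles without flags, (i) follows.

If a contract at $v$ lowers $\Phi$, then $g_v\ge A-2n=2$ after its first move. That move therefore lowers $\Psi$, which proves (ii).

For (iii), consider a move from a minimizer without flags. If it creates no flag, $\Psi$ cannot fall. If it creates exactly one flag $v$, use $A\Phi-g_v\ge A\min\Phi$. If it creates several flags, they are within distance $6$ of each other, so $Z\ge1$ and again $\Psi\ge A\min\Phi$. ∎

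To pass from local contracts to global quality, we use the standard ball-growing argument (see [19]).

**Lemma 5.** *Let $f^*$ be an RDF of weight $W$, let $k\ge1$, and put $\Lambda=\max_uf^*(N_{4k}[u])\le W$. Then $V$ can be partitioned into sets $X_i$, each contained in a ball of radius $4k-2$, such that*
$$\sum_if^*(N_2[X_i])\le\Lambda^{1/k}W.$$

*Proof.* Start with $\nu=f^*$ and with all vertices unassigned. While some $u$ has $\nu(u)\ge1$, choose $j\in\{0,4,\dots,4k-4\}$ such that
$$\nu(N_{j+4}[u])\le\Lambda^{1/k}\nu(N_j[u]).$$
Such a $j$ exists because $\nu(N_{4k}[u])\le\Lambda$. Let the next set $X_i$ consist of the unassigned vertices of $N_{j+2}[u]$, and then reset $\nu$ to zero on $N_j[u]$.

An unassigned vertex is always more than two hops from every reset vertex. Hence, when $X_i$ is chosen, $f^*(N_2[X_i])=\nu(N_2[X_i])$. This is at most $\Lambda^{1/k}$ times the weight removed in that step, and summing gives the inequality. Every vertex is within one hop of the support of $f^*$, so every vertex is eventually assigned. ∎

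### B. An Optimum-Preserving Game

With only three strategies there is no spare bit for a flag. We use a superfluous gray vertex instead, placed just outside the coalition.

**Theorem 4.** *For each $k\ge1$, there is an exact potential game with strategies $0,1,2$ and $(16k+26)$-hop utilities, whose improvement paths have length polynomial in $n$, such that every minimum RDF is an NE and every NE is an RDF of weight at most $\gamma_R(G)^{1+1/k}$.*

*Proof.* Put $\rho=4k$. It suffices to treat each component separately. A player can see whether its component has diameter at most $2\rho+6$. On such a component, let $\Psi$ be the Hamming distance to the nearest minimum RDF. The NEs are then exactly the minimum RDFs. From now on, assume that $G$ is connected and has diameter greater than $2\rho+6$.

For the black set $B$, let $\operatorname{cost}(B)=2|B|+|V\setminus N[B]|$. This is the least weight of an RDF with black set $B$. Call a free vertex *crowded* if it lies in a closed neighborhood that contains at least three free vertices. The *proper color* of a free vertex is white if it is crowded, and gray otherwise. Define
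$$\Phi=(n+1)\operatorname{cost}(B)+\#\{\text{free vertices without their proper color}\}.$$
Any decrease of $\operatorname{cost}(B)$ lowers $\Phi$. A vertex is flagged if it is gray and has a black neighbor, and it removes its flag by turning white. Apply Lemma 4 with $R=2\rho+7$, which gives range $16k+26$.

A minimum RDF has no flags. It has no crowded vertices, since adding a black vertex that covers three free vertices lowers the cost. Its free vertices are gray, so it attains $\min\Phi=(n+1)\gamma_R(G)$. By Lemma 4(iii), it is an NE.

Now let $f$ be an NE with black set $B$.

*Claim 1: no vertex is crowded, and the gray vertices are exactly the free vertices.*

There are no flags, so all gray vertices are free. Switching a free vertex between white and gray creates no flag. By Lemma 4(i), all free vertices therefore have their proper color. If $N[u]$ contained three free vertices, then it would contain no gray vertex. Making $u$ black would create no flag and would lower the cost, a contradiction. The claim follows, and $f$ is an RDF of weight $\operatorname{cost}(B)$.

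*Claim 2: if $B'$ differs from $B$ only inside a ball $N_\rho[u]$, then $\operatorname{cost}(B')\ge\operatorname{cost}(B)$.*

Choose $z$ at distance $\rho+4$ from $u$. We first show that $N_2[z]$ contains a white vertex. Otherwise this ball is all gray or all black, because gray and black vertices are not adjacent. If it is all gray, it contains a path of three free vertices, contrary to Claim 1. If it is all black, turning $z$ white lowers the cost without creating a flag, contrary to Lemma 4(i).

Let $v\in N_2[z]$ be white. It has a black neighbor, and its distance from $u$ is between $\rho+2$ and $\rho+6$. Make the following moves:

1. Turn $v$ gray.
2. Turn the gray vertices of $N_{\rho+1}[u]$ white.
3. Turn $B'\setminus B$ black and $B\setminus B'$ white.

The first move leaves $\Phi$ unchanged. The new black vertices have no gray neighbors, and the black neighbors of $v$ do not change. Hence $v$ is the only flagged vertex throughout, and these moves form a contract at $v$. Lemma 4(ii) gives the claim.

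Finally, take a minimum RDF $f^*$ and the sets $X_i$ of Lemma 5. Put
$$f_i=\max\{f\cdot\mathbf 1_{V\setminus X_i},\ f^*\cdot\mathbf 1_{N_2[X_i]}\}.$$
This is an RDF, since $f^*$ serves the vertices of $N[X_i]$ and $f$ serves all others. It differs from $f$ only within a ball of radius $\rho$. Claim 2 therefore gives $f(X_i)\le f^*(N_2[X_i])$. Summing over $i$ yields
$$f(V)\le\Lambda^{1/k}\gamma_R(G)\le\gamma_R(G)^{1+1/k}.\qquad∎$$

**Corollary 1.** *On unit disk graphs, for $k\ge2$, every NE of this game has weight at most $(1+O((\log k)/k))\gamma_R(G)$.*

*Proof.* Set $f^*$ to zero on $N_{4k}[u]$, and make a maximal independent subset of $N_{4k+1}[u]$ black. This gives an RDF. The independent set has $O(k^2)$ vertices by an area bound, so the minimality of $f^*$ gives $\Lambda=O(k^2)$. ∎

### C. A Cost-Sharing Game

The next game satisfies two bounds at once. The first is useful when the optimum is large and follows the analysis of [9]. The second is useful when the optimum is small.

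**Theorem 5.** *For each $k\ge1$, there is an exact potential game with $(8k+12)$-hop utilities, whose improvement paths have length polynomial in $n$, such that every NE outputs an RDF $f$ with*
$$\frac{f(V)}W\le\min\Big\{1+\ln\frac{2n}W,\ \ 20\,W^{1/k}\sqrt{\ln n}\Big\},\qquad W=\gamma_R(G).\tag{2}$$

*Proof.* A strategy of $v$ consists of a *guard* $\sigma(v)\in N[v]$ and a flag bit. Let $\ell_u=|\sigma^{-1}(u)|$ be the number of *clients* of $u$. Player $v$ outputs $2$ if $\ell_v\ge2$. Otherwise it outputs $1$ if $\ell_{\sigma(v)}=1$, and $0$ if not. The output $f$ is always an RDF, and $f(V)\le\sum_u\min\{\ell_u,2\}$.

Let $s(j)$ be $\min\{1,2/j\}$ rounded up to a multiple of $1/n$, and let $S(\ell)=\sum_{j=1}^\ell s(j)$. Since $s$ is nonincreasing, $S$ is subadditive. Also $S(1)=1$, and the usual bounds on harmonic sums give
$$\max\{\min\{\ell,2\},\,2\ln\ell\}\le S(\ell)\le2+2\ln\ell\qquad(1\le\ell\le n).\tag{3}$$
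Apply Lemma 4 with $\Phi=n\sum_uS(\ell_u)$ and $R=4k$. At an NE, no change of guards by the players of a ball of radius $4k$ lowers $\sum_uS(\ell_u)$.

Fix a minimum RDF $f^*$. Define $\sigma^*$ by letting its nonwhite vertices guard themselves and its white vertices choose a black neighbor. For $o$ in the support of $f^*$, let $V_o$ be the set of clients of $o$ under $\sigma^*$.

*The first bound.* Put $y_v=s(\ell_{\sigma(v)})$, so that $f(V)\le\sum_vy_v$. Removing the players of $V_o$ from their guards saves at least $\sum_{v\in V_o}y_v$, and assigning them to $o$ adds at most $S(|V_o|)$. Hence
$$\sum_{v\in V_o}y_v\le S(|V_o|)\le f^*(o)(1+\ln|V_o|).$$
Sum over $o$ and apply Jensen's inequality with weights $f^*(o)/W$. Since $\sum_of^*(o)|V_o|\le2n$, the first bound follows.

*The second bound.* For $\theta\ge1$, let $U=\{u:1\le\ell_u\le\theta\}$. Take a set $X_i$ from Lemma 5, and let all clients of $U\cap X_i$ switch to $\sigma^*$. These clients lie in a ball of radius $4k$, and they use at most $f^*(N_2[X_i])$ new guards. By (3), we have $S(x)\le2\ln(4\theta)+x/(2\theta)$ for $1\le x\le n$. Since the switch is not profitable,
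$$\sum_{u\in U\cap X_i}S(\ell_u)\le2\ln(4\theta)\,f^*(N_2[X_i])+\sum_{u\in U\cap X_i}\frac{\ell_u}{2\theta}.$$
Each term of the last sum is at most $1/2\le S(\ell_u)/2$. Summing over $i$ gives
$$\sum_{u:\,1\le\ell_u\le\theta}S(\ell_u)\le4\ln(4\theta)\,W^{1+1/k}.\tag{4}$$
Put $\theta_0=e^{\sqrt{\ln n}}$. For guards with at most $\theta_0$ clients, use $\min\{\ell_u,2\}\le S(\ell_u)$ and (4) with $\theta=\theta_0$. For the others, use $2\le S(\ell_u)/\sqrt{\ln n}$ and (4) with $\theta=n$. Thus
$$f(V)\le4W^{1+1/k}\Big(\ln(4\theta_0)+\frac{\ln(4n)}{\sqrt{\ln n}}\Big)\le20\,W^{1+1/k}\sqrt{\ln n}.\qquad∎$$

### D. The Optimal Price of Anarchy

**Theorem 6 (Main theorem).** *For all sufficiently large $n$, the following hold, with absolute implied constants.*

*(a) If $20\le r\le\ln n/\ln\ln n$, then*
$$\ln n-27r\ln\ln n-3\ \le\ P(n,r)\ \le\ \ln n-\tfrac1{112}\,r\ln\ln n+2.$$

*(b) If $\ln n/\ln\ln n\le r\le\sqrt n$, then $P(n,r)=n^{\Theta(1/r)}$.*

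*(c) If $42\le r\le\sqrt n$, then $P_{\rm opt}(n,r)=n^{\Theta(1/r)}$.*

*All upper bounds are attained by exact potential games whose improvement paths have polynomial length. In (b) and (c), three strategies suffice.*

*Proof.* For the lower bound in (a), apply Theorem 1 with $t=\lfloor\ln n-27r\ln\ln n\rfloor$. If $t<3$, the bound is trivial. This argument works for every $r\ge1$.

For the upper bound in (a), apply Theorem 5 with $k=\lfloor(r-12)/8\rfloor\ge r/28$. If $W\ge(\ln n)^{k/4}$, the first bound in (2) is at most $\ln n-\frac k4\ln\ln n+2$. Otherwise the second bound is at most
$$20(\ln n)^{3/4}\le\tfrac34\ln n\le\ln n-\tfrac k4\ln\ln n.$$

For the upper bounds in (b) and (c), apply Theorem 4 with $k=\lfloor(r-26)/16\rfloor\ge r/58$. This gives $P\le P_{\rm opt}\le n^{58/r}$.

For the lower bound in (b), put $y=n^{1/(54r)}\le(\ln n)^{1/54}$. If $y\ge6$, Theorem 1 with $t=\lfloor y\rfloor$ gives $P>y-3\ge\sqrt y$. For (c), put $y=n^{1/(2r+6)}$ instead. If $y\ge6$, Theorem 3 gives $P_{\rm opt}\ge(y-1)/2\ge\sqrt y$. In either case, $y<6$ implies $(\ln n)/r=O(1)$, and Theorem 2 gives the required bound. ∎

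### E. Two Games of Constant Range

The utilities in Lemma 4 solve local optimization problems and may take exponential time to evaluate. The following games are given by explicit formulas.

The first uses the same two-hop information as the game of [1]. By Theorem 1, its guarantee for $D=n$ is optimal up to an additive $O(\ln\ln n)$. Its coefficients are a one-parameter version of Gairing's distribution rule [4]; see also [20].

**Theorem 7.** *Let $2\le D\le n$ be a known integer bound on the size of closed neighborhoods. There is an exact potential game with two-hop utilities, $O(\log D)$ strategies and polynomial improvement paths, in which every NE outputs an RDF of weight at most $(1+\ln D)\gamma_R(G)$.*

*Proof.* Put $\lambda=\ln(D/2)$, $J=\max\{1,\lceil\lambda\rceil\}$ and $\epsilon=1/(2D^2)$. Let $\delta_j=\int_0^1s^je^{-\lambda s}\,ds$, and let $\hat\delta_j$ be $\delta_j$ rounded up to a multiple of $\epsilon$. Integration by parts gives
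$$\lambda\delta_0+e^{-\lambda}=1,\qquad\lambda\delta_j+e^{-\lambda}=j\delta_{j-1}\quad(j\ge1).\tag{5}$$

A player either plays gray, with multiplicity $\mu_v=0$, or chooses a multiplicity $\mu_v\in\{0,\dots,J\}$. In the latter case it outputs black if $\mu_v>0$ and white otherwise. Let $b_v=\mu(N[v])$. Set $\chi_v=0$ if $v$ is gray. Otherwise set $\chi_v=1$ if $b_v=0$, and $\chi_v=-1$ if $b_v>0$. Define
$$\Psi=\sum_v\Big(2\mu_v-\sum_{j=0}^{b_v-1}\hat\delta_j+\epsilon\chi_v\Big).$$
This is a multiple of $\epsilon$ of polynomial magnitude, and the utilities have range two.

At an NE, comparing white with gray shows that $v$ is gray exactly when $b_v=0$. Hence the output $f$ is an RDF.

For every $u$, we have $\sum_{v\in N[u]}\delta_{b_v}\le2$. If $\mu_u<J$, this holds because raising $\mu_u$ by one increases no $\chi_v$ and is not profitable. If $\mu_u=J$, it holds because $\delta_j\le e^{-\lambda}=2/D$ for $j\ge\lambda$. Also $\delta_j\le1$ for all $j$. Summing over the black and gray vertices of a minimum RDF gives $\sum_v\delta_{b_v}\le\gamma_R(G)$. The same summation gives $2|V|/D\le\gamma_R(G)$.

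If $\mu_u>0$, lowering it by one is not profitable, so $\sum_{v\in N[u]}\delta_{b_v-1}\ge2-3\epsilon D$. Multiply by $\mu_u$, sum over $u$, add the gray vertices and use (5):
$$\Big(1-\frac3{4D}\Big)f(V)\le\sum_v(\lambda\delta_{b_v}+e^{-\lambda})\le(\lambda+1)\gamma_R(G).$$
Since $3(1+\ln D)/(4D)\le\ln2$ for $D\ge2$, the theorem follows. ∎

The second game shows that three strategies alone do not cause the polynomial loss in Theorem 3. Its gray vertices encode a fractional solution through exponential weights, in the spirit of [21]. Its black vertices round that solution through a potential of the type introduced by Hart and Mas-Colell [22].

**Theorem 8.** *There is an exact potential game with strategies $0,1,2$ and four-hop utilities in which every NE is an RDF of weight $O(\log^2n)\,\gamma_R(G)$.*

*Proof.* Put $L=\lceil4\log_2n\rceil$. Let $Y$ be the gray set and $e(Y)$ the number of edges inside it. Put $d_u=|N(u)\cap Y|$ and $x_u=2^{d_u-L}$. For $u\notin Y$, let $p_u=\min\{1,x_u\}$, and let $b_u\in\{0,1\}$ indicate that $u$ is black. For $z\in[0,1]^{V\setminus Y}$, put
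$$F(z)=2\sum_{u\notin Y}z_u+3n\sum_{v\notin Y}\ \prod_{u\in N[v]\setminus Y}(1-z_u).$$
Define
$$\Psi_1=e(Y)-L|Y|+\frac{x(V)}{2L},\qquad\Psi_2=\int_0^1\frac{F(p+s(b-p))-F(p)}s\,ds.$$
Let $\Psi=K\Psi_1+\Psi_2$, where $K=K(n)$ is so large that every decrease of $\Psi_1$ lowers $\Psi$. This is a sum of terms determined by $2$-views, so the utilities have range four.

At an NE, no move into or out of $Y$ lowers $\Psi_1$. Therefore
$$x(N(v))\ge2L(L-d_v)\quad(v\notin Y),\qquad x(N(v))\le4L(L-d_v)\quad(v\in Y).\tag{6}$$
Hence gray vertices have $x_v\le1$, and their neighbors have $x_u\le4L^2$. It follows that $d_u\le3L-1$ for all $u$. Each closed neighborhood thus has at most $3L$ gray vertices, and $|Y|\le3L\gamma_R(G)$. Summing (6) over $Y$ gives $\sum_ud_ux_u\le4L^2|Y|$. The vertices with $d_u<L/2$ contribute at most $1$ to $x(V)$, so $x(V)\le8L|Y|+1$.

Let $v\notin Y$. If $d_v\ge L$, then $p_v=1$. Otherwise $x(N(v))\ge2L$ by (6), and the gray neighbors of $v$ contribute less than $L$. In both cases $\prod_{u\in N[v]\setminus Y}(1-p_u)\le e^{-L}\le n^{-4}$. Consequently
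$$F(p)\le2\sum_{u\notin Y}p_u+1<3n.$$

Replacing $b_u$ by a random bit of mean $p_u$ cannot lower $\Psi_2$ in expectation. Since $F$ is affine in each coordinate, this says that
$$\int_0^1(p_u-b_u)\,\partial_uF(p+s(b-p))\,ds\ge0.$$
Summing over $u\notin Y$ gives $F(b)\le F(p)<3n$. Hence every white vertex has a black neighbor, and the profile is an RDF. Its weight is
$$|Y|+F(b)\le(16L+1)|Y|+3\le50L^2\gamma_R(G).\qquad∎$$

## V. Conclusion

For Roman domination games whose utilities do not use names, the optimal price of anarchy is $\ln n-\Theta(r\ln\ln n)$ at short range and $n^{\Theta(1/r)}$ at long range, in the ranges of Theorem 6. Of the two causes of bad equilibria proposed in [1], the range of information is the decisive one, since selfish players attain these bounds without coalitions. With three strategies and constant range, requiring every optimum to be an equilibrium raises the price of anarchy from polylogarithmic to polynomial.

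Two questions remain. The constants in Theorem 6 are not determined. For general three-strategy games of constant range $r\ge4$, the optimal price of anarchy lies between $(1-o(1))\ln n$ and $O(\log^2n)$, and we have not proved a polynomial convergence bound for the game of Theorem 8.

## Appendix: Proof of Lemma 2

*Proof of (i).* Choose all values $\pi_j(z)$ independently and uniformly. Fix at most $h$ pairs with distinct first coordinates. A given $z$ avoids all of them with probability at least $(1-1/t)^{t(t-1)}\ge e^{-t}$. The probability that no $z$ does so is at most $\exp(-me^{-t})\le\exp(1-t^4)$. There are at most $(qt+1)^h\le\exp(2t^3)$ sets of pairs. Since $2t^3+1<t^4$ for $t\ge3$, some choice of the maps works for all of them. ∎

*Proof of (ii).* Choose $M=16tqN$ tests, with all entries independent and uniform. Fix lists of total size at most $(t-2)N$.

For one test, the expected value of $\sum_p|L_{x_{\eta,p}}|$ is at most $t(t-2)$. By Markov's inequality, this sum is at most $h$ with probability at least $1/t$. Given such a choice of the $x_{\eta,p}$, two of the shifted lists meet with probability at most $h^2/(2q)\le1/2$. Each test therefore refutes the lists with probability at least $1/(2t)$.

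The expected number of refuting tests is at least $8qN$. By Chernoff's bound, there are fewer than $4qN$ of them with probability at most $e^{-qN}$. There are at most $2^{qN}$ families of lists. Hence, with probability greater than $1/2$, every family of total size at most $(t-2)N$ is refuted by at least $4qN$ tests.

A cycle of length $2\ell$, where $\ell\ge1$, is specified by a sequence of $\ell$ distinct tests and two distinct positions in each. It is present only if $\ell$ independent equalities hold, each with probability $1/N$. The expected number of cycles of length at most $2r$ is therefore at most
$$\sum_{\ell=1}^r\Big(\frac{Mt^2}N\Big)^\ell=\sum_{\ell=1}^r(16t^7)^\ell\le2t^{10r}=2N.$$
With probability at least $1/2$, there are at most $4N$ such cycles.

Choose tests for which both events hold, and delete one test from each such cycle. Since $4qN>4N$, every family of total size at most $(t-2)N$ is still refuted. ∎
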